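\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathbb W}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Recovering Paths from a Transition Density Estimator]{When Does the Nadaraya-Watson Estimator of a Transition Density Reveal the Observed Diffusion Paths?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Nadaraya-Watson estimator of the transition density $p_t$ of a scalar diffusion pools the pairs $(X_s^i,X_{s+t}^i)$ over $N$ independent paths and a time window of length $L$. It discards both the labels $i$ and the times $s$. We prove that its numerator nevertheless determines all the paths almost surely if and only if $L\ge 3t$, whatever the kernel, the bandwidths and $N$. When the set of pairs is only seen at resolution $\varepsilon$, a second threshold appears: the best reconstruction error is $\log(1/\varepsilon)^{-1/2+o(1)}$ for $3t\le L<4t$, and at most a power of $\varepsilon$ for $L\ge 4t$. In the last case, the number of paths which can be recovered from one picture is of exact order $\log(1/\varepsilon)^2$.
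\end{abstract}
\maketitle
\noindent
{\bf Keywords:} Diffusion processes; Transition density; Nadaraya-Watson estimator; Delay plot; Path reconstruction.

\section{Introduction}
Let $X$ be the solution of the scalar equation
\begin{equation}\label{sde}
dX_s=b(X_s)ds+\sigma(X_s)dW_s,\qquad X_0=x_0,
\end{equation}
where $W$ is a Brownian motion, $b,\sigma\in C^1(\R)$ have bounded derivatives, and $0<\inf\sigma\le\sup\sigma<\infty$. Fix $0<t_0<T$ and a lag $t\in(0,T]$, and put $L:=T-t_0$. The data are $N$ independent copies $\mathbf X=(X^1,\dots,X^N)$ of $X$, observed on $D:=[t_0,T+t]$.

Two estimators of the transition density $p_t$ have been proposed for such data: a projection estimator by Comte and Marie (2025), and a kernel estimator by Marie and Sacko (2025). Both are functions of the planar measure
\[
\mu:=\frac1N\sum_{i=1}^N\mu^i,\quad\text{where}\quad
\mu^i:=\frac1L\int_{t_0}^T\delta_{(X_s^i,X_{s+t}^i)}ds.
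\]
Let $K\in\mathbb L^1(\R)$ have integral one, and let $K_h:=h^{-1}K(\cdot/h)$. For bandwidths $\mathbf h=(h_1,h_2)$ and $\ell$, and a cutoff $m>0$, the Nadaraya-Watson estimator of Marie and Sacko is
\[
\widehat p_{\mathbf h,\ell,t}(x,y):=\frac{\widehat s_{\mathbf h,t}(x,y)}{\widehat f_\ell(x)}\mathbf 1_{\widehat f_\ell(x)>m/2},
\]
with
\[
\widehat s_{\mathbf h,t}(x,y):=\int K_{h_1}(\xi-x)K_{h_2}(\zeta-y)\mu(d\xi,d\zeta),\qquad
\widehat f_\ell(x):=\int K_\ell(\xi-x)\mu(d\xi,d\zeta).
\]
These works measure how much the estimator says about $p_t$. We ask how much it says about the data. If $\widehat s_{\mathbf h,t}$ or $\widehat p_{\mathbf h,\ell,t}$ is published, can the individual trajectories be read from it?\\

The closest earlier work is on occupation measures of Brownian motion. Warren and Yor (1998) describe the randomness left in a linear Brownian path given its local times. Pemantle et al. (2001) recover the range and the endpoint from the angular occupation measure in dimension $d\ge3$, and Zhao and Zhao (2026) recover the spatial occupation measure from the angular one in the plane. For the path itself, the dividing line is the existence of double points (Dvoretzky et al. (1950)). In dimension $d\ge4$ the range is a simple arc, which can be followed. In dimension $d\le3$ a loop can be run backwards without changing the occupation measure, as Pemantle et al. point out for $d=3$. Reversals and exchanges of segments are also the classical obstruction to assembling a word from unordered fragments (Pevzner (1995)). Finally, Takens (1981) and Botvinick-Greenhouse et al. (2024) use delay coordinates, and invariant measures in these coordinates, to identify a deterministic dynamical system. Their results do not apply to a path driven by noise. To our knowledge, the question has not been considered for $\mu$, even for one Brownian motion.

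The curve $s\mapsto(X_s^i,X_{s+t}^i)$ looks locally like a planar Brownian motion, and $N$ such curves are superposed. One would therefore expect a negative answer. We prove that the answer depends on the ratio $L/t$, as follows. The last column is the best uniform error, for fixed $N$, when the support of $\mu$ is known up to Hausdorff distance $\varepsilon\to0$.
\begin{center}
\medskip
\begin{tabular}{c|c|c}
Window & Does $\widehat s_{\mathbf h,t}$ determine the paths? & Error at resolution $\varepsilon$\\ \hline
$L<3t$ & no & does not tend to $0$\\
$3t\le L<4t$ & yes & $\log(1/\varepsilon)^{-1/2+o(1)}$\\
$L\ge4t$ & yes & at most $\varepsilon^{\mathfrak c}$
\end{tabular}
\medskip
\end{center}
In the third regime, $N$ may be as large as a small multiple of $\log(1/\varepsilon)^2$, and this order cannot be improved.

The positive results come from the following observation. A local maximum of $X^i$ shows twice in the support of $\mu$: once as a locally highest point, and once as a locally rightmost point. The value of the maximum tells which two points belong together. Matching them lifts the planar picture to the set of delay vectors $(X_s^i,X_{s+t}^i,\dots,X_{s+(d-1)t}^i)$. These vectors involve the whole path exactly when $L\ge(d-1)t$. Double points disappear at $d=4$, but approximate double points become polynomially rare only at $d=5$.\\

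Section \ref{s_prelim} gathers the almost sure properties of the sample that we need. Section \ref{s_exact} is devoted to exact reconstruction, and Section \ref{s_finite} to finite resolution. All proofs are in Appendix \ref{s_proofs}.\\

\noindent{\bf Notations:}
\begin{itemize}
\item On $\R^d$, $|\cdot|$ is the maximum norm, $B(z,r)$ is the closed ball, and $d_H$ is the Hausdorff distance. The length of an interval $I$ is $|I|$.
\item A \emph{sample} is an element $\omega=(X^1,\dots,X^N)$ of $C(D)^N$. Objects built from a second sample $\omega'$ carry a prime. Since labels cannot be recovered, samples are compared through
\[
\Delta(\omega,\omega'):=\min_{\pi\in\mathfrak S_N}\max_i\|X^i-X'^{\pi(i)}\|_\infty.
\]
\item For $d\ge1$ and $s\in J_d:=[t_0,T-(d-2)t]$,
\[
Z_d^i(s):=(X_s^i,X_{s+t}^i,\dots,X_{s+(d-1)t}^i),\quad\text{and}\quad
\Gamma_d:=\bigcup_{i=1}^NZ_d^i(J_d).
\]
The \emph{delay plot} is $\Gamma:=\Gamma_2={\rm supp}(\mu)$.
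\item $\W$ is the law of independent standard Brownian motions, whose number is clear from the context. The positive constants $c$ and $C$ may change from line to line. Unless otherwise stated, they depend only on $b,\sigma,x_0,t_0,T,t$.
\end{itemize}

\section{Preliminaries on the delay plot}\label{s_prelim}
The solutions of (\ref{sde}) are defined for all times, and we consider them on $[0,2T+2]$ when convenient. The Lamperti map $F(x):=\int_{x_0}^x\sigma(z)^{-1}dz$ is increasing and bi-Lipschitz. Put $Y^i:=F(X^i)$.

\begin{lemma}\label{l_lamperti}
\begin{enumerate}
\item The transition density of $Y^1$ at time $u\le2T+2$ is at most $Cu^{-1/2}$. It is bounded away from zero on compact subsets of $(0,2T+2]\times\R^2$.
\item The law of $Y^1$ on $[0,2T+2]$ is equivalent to $\W$. There exists $q\in(0,1)$ such that, for all $k\ge1$ and all Borel sets $E$,
\[
\PP((Y^1,\dots,Y^k)\in E)\le C^k\W(E)^q.
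\]
\end{enumerate}
\end{lemma}

A \emph{local maximum} of a sample is a pair $(i,u)$ such that $u$ is interior to $D$ and $X^i\le X_u^i$ near $u$. Its \emph{value} is $X_u^i$. A pair $(i,s)$ with $s\in J_2$ is \emph{simple} if no other pair is sent to the point $Z_2^i(s)$.

\begin{proposition}\label{p_generic}
Almost surely, $\mathbf X$ belongs to the set $\mathcal G_N$ of samples with the following properties.
\begin{itemize}
\item[(P1)] The local maxima of each path are dense in $D$. The values of distinct local maxima are linearly independent over $\mathbb Q$. If $u\in\{t_0,t_0+t,T,T+t\}$, then $X^i$ exceeds $X_u^i$ somewhere in each one-sided neighborhood of $u$ in $D$.
\item[(P2)] For each $i$, the pair $(i,s)$ is simple for almost every $s\in J_2$. It is also simple whenever $(i,s)$ or $(i,s+t)$ is a local maximum.
\item[(P3)] If $L\ge3t$, then $(i,s)\mapsto Z_4^i(s)$ is injective, and $X_{T-3t}^i\ne X_{T-t}^i$ for all $i$.
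\end{itemize}
\end{proposition}

A point $z\in\Gamma$ is a \emph{top $\rho$-peak} if no point of $\Gamma$ at distance less than $\rho$ from $z$ has a larger ordinate. A \emph{right $\rho$-peak} is defined in the same way with the abscissa. A \emph{peak} is a $\rho$-peak for some $\rho>0$. These notions depend on the set $\Gamma$ only.

\section{Exact reconstruction}\label{s_exact}
Our first result says that, on a window of at least three lags, the numerator of the estimator loses only the labels.

\begin{theorem}\label{t_exact}
Assume that $L\ge3t$. For every $N$, $K$ and $\mathbf h$, two samples of $\mathcal G_N$ with the same function $\widehat s_{\mathbf h,t}$ are equal up to a permutation of the paths.
\end{theorem}

For the Gaussian kernel, which is the one used in the experiments of Marie and Sacko (2025), the division and the cutoff lose nothing either.

\begin{corollary}\label{c_ratio}
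Assume that $L\ge3t$ and that $K$ is the standard normal density. For every $N$, $\mathbf h$, $\ell$ and $m$, two samples of $\mathcal G_N$ with the same nonzero function $\widehat p_{\mathbf h,\ell,t}$ are equal up to a permutation of the paths.
\end{corollary}

On a shorter window, reconstruction fails almost surely, even if the model is known and the paths are not pooled.

\begin{theorem}\label{t_converse}
Assume that $L<3t$. For every Borel map $\Psi$ with values in $C(D)^N$, possibly depending on $b$, $\sigma$ and $x_0$,
\[
\PP\big(\Delta(\Psi(\mu^1,\dots,\mu^N),\mathbf X)=0\big)=0.
\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The proof of Theorem \ref{t_exact} is a reconstruction procedure which uses neither $b$ nor $\sigma$. Since $\mathcal G_N$ does not depend on the bandwidths, these may be selected from the data, provided that they are published with the estimator.
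\item Properties (P1)--(P3) can be written with countably many intervals, so that $\mathcal G_N$ is a Borel set. By the Lusin-Souslin theorem, the unordered sample is a Borel function of $\widehat s_{\mathbf h,t}$ on $\mathcal G_N$. Hence, for $L\ge3t$, $\widehat s_{\mathbf h,t}$ is a sufficient statistic in every i.i.d. model on $C(D)$ dominated by the law of $X$. This includes bounded drifts with time dependence, memory or random effects.
\end{enumerate}
\end{remark}

\section{Reconstruction at finite resolution}\label{s_finite}
Theorem \ref{t_exact} compares values of local maxima with infinite precision. We now assume that we only see an \emph{$\varepsilon$-picture}, that is, a compact set within Hausdorff distance $\varepsilon$ of $\Gamma$. If $K$ is nonnegative and compactly supported, the support of $\widehat s_{\mathbf h,t}$ is such a picture, with $\varepsilon$ of order $h_1\vee h_2$. Another example is the unordered scatter plot of finely sampled and rounded pairs $(X_s^i,X_{s+t}^i)$.

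Say that a Borel set $A$ of samples is \emph{$(\varepsilon,\delta)$-readable} if
\[
\omega,\omega'\in A\ \text{ and }\ d_H(\Gamma,\Gamma')\le\varepsilon
\quad\Longrightarrow\quad\Delta(\omega,\omega')\le\delta,
\]
and put
\[
R_N(\varepsilon,\delta):=\sup\{\PP(\mathbf X\in A)\ ;\ A\text{ is $(\varepsilon,\delta)$-readable}\}.
\]
Up to factors $2$ in $\varepsilon$ and $\delta$, this is the best probability of recovering all paths with error $\delta$ from every $\varepsilon$-picture, the model being known. Indeed, if $\mathbf X$ lies in a readable set $A$, any element of $A$ compatible with an $(\varepsilon/2)$-picture is within $\delta$ of $\mathbf X$. Conversely, a set on which some procedure has error at most $\delta$ for all $\varepsilon$-pictures is $(\varepsilon,2\delta)$-readable.

The main step is to show that pairs of peaks of polynomial size remain visible all along each curve, although the other curves hide most of them.

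\begin{proposition}\label{p_peaks}
Assume that $L\ge3t$. There exists $\gamma\ge3$ such that the following holds with probability at least $1-C\tau$, for all small $\tau$ with $t/\tau\in\mathbb N$ and all $N\le\log(1/\tau)^2$. For each $i$, every closed interval of length $\sqrt\tau$ in $J_3$ contains a time $s$ such that $Z_2^i(s)$ is a top $\tau^\gamma$-peak and $Z_2^i(s+t)$ is a right $\tau^\gamma$-peak.
\end{proposition}

\begin{theorem}\label{t_regimes}
Let $N$ be fixed.
\begin{enumerate}
\item If $L<3t$, then $\sup_{\varepsilon>0}R_N(\varepsilon,\delta)\to0$ as $\delta\to0$.
\item If $3t\le L<4t$, then
\[
\lim_{\varepsilon\to0}R_N\big(\varepsilon,\log(1/\varepsilon)^{-\theta}\big)=
\begin{cases}1&\text{if }0<\theta<1/2,\\0&\text{if }\theta>1/2.\end{cases}
\]
\item If $L\ge4t$, then $R_N(\varepsilon,\varepsilon^{\mathfrak c})\to1$ as $\varepsilon\to0$, for some $\mathfrak c>0$.
\end{enumerate}
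\end{theorem}

Finally, the next theorem gives the number of paths that one picture can hold.

\begin{theorem}\label{t_capacity}
Assume that $L\ge4t$. There exist $\mathfrak c,\overline{\mathfrak c}>0$ such that, for all small $\varepsilon$:
\begin{enumerate}
\item If $N\le\mathfrak c\log(1/\varepsilon)^2$, then $R_N(\varepsilon,\varepsilon^{\mathfrak c})\ge1-\varepsilon^{\mathfrak c}$.
\item If $N\ge\overline{\mathfrak c}\log(1/\varepsilon)^2$, then $R_N(\varepsilon,\delta)\le2\varepsilon+\overline{\mathfrak c}N^2e^{-\mathfrak c/\delta^2}$ for all $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The order $\log(1/\varepsilon)^2$ is that of planar cover times (Dembo et al. (2004)), and Theorem \ref{t_capacity}.(2) is a covering argument. Theorem \ref{t_capacity}.(1) says that all paths can be separated and timed until $N$ is within a constant factor of saturating the picture.
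\item Theorem \ref{t_capacity}.(2) is about pictures. It gives no guarantee when values of $\widehat s_{\mathbf h,t}$ are published. In the other direction, we do not claim that the Gaussian deconvolution in Corollary \ref{c_ratio} is numerically stable. The best exponent in Theorem \ref{t_regimes}.(3) is not determined here.
\end{enumerate}
\end{remark}

\appendix
\section{Proofs}\label{s_proofs}

\subsection{Proof of Lemma \ref{l_lamperti}}
By Menozzi et al. (2021), Theorem 1.2, on a bounded time interval, $p_u(x,y)$ lies between two functions of the form $Cu^{-1/2}\exp(-c(y-\theta_u(x))^2/u)$, where $\theta$ is the flow of $b$. Since $F'$ lies between two positive constants, (1) follows.

By It\^o's formula, $Y=F(X)$ solves $dY_s=\widetilde b(Y_s)ds+dW_s$ with $Y_0=0$, where $\widetilde b:=(b/\sigma-\sigma'/2)\circ F^{-1}$ has linear growth. By Girsanov's theorem and Bene\v s' condition (Karatzas and Shreve (1991), Corollary 3.5.16), the law of $Y$ has a positive density $G$ with respect to $\W$, and
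\[
G(Y)=\exp\Big(\int\widetilde b(Y_s)dW_s+\frac12\int\widetilde b(Y_s)^2ds\Big).
\]
For $a>0$, the Cauchy-Schwarz inequality and the exponential supermartingale give
\[
\int G^{1+a}d\W=\E(G(Y)^a)\le\Big[\E\exp\Big((2a^2+a)\int\widetilde b(Y_s)^2ds\Big)\Big]^{1/2}.
\]
By Gronwall's lemma, $\sup|Y|\le C(1+\sup|W|)$, so this is finite for small $a$. H\"older's inequality on the product space gives (2) with $q=a/(1+a)$.\quad$\Box$\\

Applying $F$ changes $d_H$ and $\Delta$ by bounded factors. So, \emph{except in Sections \ref{a_exact} and \ref{a_ratio}, which are deterministic, we replace $X^i$ by $Y^i$ and keep the notation $X^i$.}

\subsection{Proof of Proposition \ref{p_generic}}
Say that a sample satisfies $S_d(\eta,r)$ if, for all $i,j$ and $s,s'\in J_d$,
\[
|Z_d^i(s)-Z_d^j(s')|\le\eta\quad\Longrightarrow\quad i=j\ \text{ and }\ |s-s'|\le r.
\]
We use the next lemma, proved in Section \ref{a_sep}.

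\begin{lemma}\label{l_sep}
Let $d\in\{4,5\}$, $L\ge(d-1)t$ and $N\le2$. Put $\kappa_4(\eta):=1/\log(1/\eta)$ and $\kappa_5(\eta):=\sqrt\eta$. For small $r$ and $0<\eta\le r$,
\[
\W(S_d(\eta,r)\text{ fails})\le C(r+\kappa_d(\eta)/r).
\]
\end{lemma}

By Lemma \ref{l_lamperti}, we may work under $\W$. Letting $\eta\to0$ and then $r\to0$ in Lemma \ref{l_sep}, for each pair of paths, gives the injectivity in (P3). The rest of (P3), and the first and last assertions of (P1), are standard properties of Brownian motion.

For the other assertions we use a shift principle. Let $V$ be a random vector of $\R^k$, and let $\mathcal Z$ be a random Lebesgue-null set. Suppose that, for some smooth $g_1,\dots,g_k$ vanishing near time $0$, adding $\sum_la_lg_l$ to the paths translates $V$ by $(a_1,\dots,a_k)$ and leaves $\mathcal Z$ unchanged. Then $\W(V\in\mathcal Z)=0$. Indeed, $\W(V+a\in\mathcal Z)=0$ for almost every $a$ by Fubini's theorem, and shifts preserve null sets by the Cameron-Martin theorem.

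First, take for $V$ the maxima of the paths over finitely many closed rational intervals, disjoint when they concern the same path. Take for $\mathcal Z$ the coordinatewise image by $F$ of the union of all rational hyperplanes. This gives the linear independence in (P1), in the original coordinates.

Now fix $i$, $j$ and closed rational intervals $I,I'\subset(0,\infty)$ shorter than $t$. If $i=j$, assume that $I$, $I+t$, $I'$ and $I'+t$ are disjoint. Let $S\in I$ be a fixed time, or the maximizer on $I$ of $X^i$ or of $X_{\cdot+t}^i$. Shifting $X^i$ by one constant on $I$ and by another on $I+t$ shows that, almost surely, $Z_2^i(S)$ belongs neither to the diagonal nor to $Z_2^j(I')$. The latter set is a planar Brownian range, and so has zero area. Suppose that $Z_2^i(s)=Z_2^j(s')$ with $(i,s)\ne(j,s')$. If $i=j$ and $s'=s\pm t$, this point lies on the diagonal. In all other cases, $s$ and $s'$ have arbitrarily small neighborhoods $I$ and $I'$ as above. This proves (P2) for local maxima and for each fixed $s$, and Fubini's theorem completes the proof.\quad$\Box$

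\subsubsection{Proof of Lemma \ref{l_sep}}\label{a_sep}
Let $W,W'$ be independent Brownian motions in $\R^d$. For small $a$, let $U_a$ be the open $a$-neighborhood of $\{W_u-W_v'\ ;\ u,v\in[0,1]\}$. Then
\begin{equation}\label{e_volume}
\E({\rm vol}(U_a))\le C/\log(1/a)\ \text{ if }d=4,\qquad
\E({\rm vol}(U_a))\le Ca\ \text{ if }d=5.
\end{equation}
Bounds of this kind are classical (Aizenman (1985), Khoshnevisan (2003)), and we recall the argument. Put
\[
g:=\int_{[0,1]^2}1\wedge\frac{a^d}{(u+v)^{d/2}}\,dudv
\quad\text{and}\quad
H_z:=\int_{[0,2]^2}\mathbf 1_{|W_u-W_v'-z|\le2a}\,dudv.
\]
For rational $u,v\le1$, on $\{|W_u-W_v'-z|<a\}$, the expectation of $H_z$ given $W_{|[0,u]}$ and $W_{|[0,v]}'$ is at least $cg$. Doob's inequality, applied in $u$ and then in $v$, gives $\PP(z\in U_a)\le C\E(H_z^2)/g^2$. By Fubini's theorem, $\int\E(H_z^2)dz\le Ca^dg$. Since $g\ge ca^4\log(1/a)$ for $d=4$ and $g\ge ca^4$ for $d=5$, (\ref{e_volume}) follows.

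Choose $\tau=t/M\in[r/4,r/2]$ with $M\in\mathbb N$, and put $s_k:=t_0+k\tau$ and $I_k:=[s_k,s_{k+1}]$. If $S_d(\eta,r)$ fails, two sets $Z_d^i(I_k)$ and $Z_d^j(I_{k'})$ come within distance $\eta$, with $i\ne j$, or with $i=j$ and $k'\ge k+2$. Condition on the increments of $X^i$ inside the $I_k+lt$, and of $X^j$ inside the $I_{k'}+lt$, for $0\le l<d$. Let $V:=Z_d^j(s_{k'})-Z_d^i(s_k)$.

If $i\ne j$, the conditional density of $V$ is at most $C$. If $i=j$, the coordinate of $V$ with index $l$ is the sum of the increments over $I_{k+lM},\dots,I_{k'+lM-1}$. The last $(k'-k)\wedge M$ of them do not enter the previous coordinates. Among these, $k'-k-1$ are not conditioned on if $k'-k<M$, and at least $M-2$ otherwise. So the conditional density of $V$ is at most $C((k'-k)\tau)^{-d/2}$.

The two sets come within distance $\eta$ only if $V$ lies in the $\eta$-neighborhood of the difference of the two conditioned curves, each started at $0$. These curves are independent Brownian motions, unless $i=j$ and $M$ divides $k'-k$. In the independent case, the expected volume of this neighborhood is at most $C\tau^{d/2}\kappa_d(\eta)$, by (\ref{e_volume}) and scaling. Summing over $k$ and $k'$ gives $C\kappa_d(\eta)/\tau$. There remain at most $C/\tau$ pairs, for which $(k'-k)\tau\ge t$ and the expected volume is at most $C\tau^{d/2}$. They contribute at most $C\tau$.\quad$\Box$

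\subsection{Proof of Theorem \ref{t_exact}}\label{a_exact}
We reconstruct a sample of $\mathcal G_N$ in three steps.\\

\noindent\textbf{Step 1: the plot.} The Fourier transform of $K$ does not vanish near $0$, so $\widehat s_{\mathbf h,t}$ determines the Fourier transform of $\mu$ near $0$. The latter is analytic because $\mu$ has compact support. Hence $\mu$ and $\Gamma$ are determined.\\

\noindent\textbf{Step 2: the lift.} For $s\in J_2$, the point $Z_2^i(s)$ is a right peak if and only if $(i,s)$ is a local maximum. The direct implication follows from continuity, the ends of $J_2$ being excluded by (P1). Conversely, a local maximum is simple by (P2). By compactness, all points of $\Gamma$ near $Z_2^i(s)$ then come from times near $s$ on the path $i$, and so have no larger abscissa. Likewise, $Z_2^i(s)$ is a top peak if and only if $(i,s+t)$ is a local maximum.

For $k\in\{2,3\}$, we claim that $\Gamma_{k+1}$ is the closure of the set of $z\in\R^{k+1}$ such that
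\begin{itemize}
\item $(z_1,\dots,z_k)$ and $(z_2,\dots,z_{k+1})$ belong to $\Gamma_k$, and
\item $(z_1,z_2)$ is a top peak and $(z_2,z_3)$ is a right peak.
\end{itemize}
For such a $z$, write $(z_1,\dots,z_k)=Z_k^i(s)$ and $(z_2,\dots,z_{k+1})=Z_k^j(s')$. Then $(i,s+t)$ and $(j,s')$ are local maxima with the same value $z_2$. By (P1) they are equal, so $z=Z_{k+1}^i(s)$. Conversely, $Z_{k+1}^i(s)$ has both properties when $(i,s+t)$ is a local maximum, and these times $s$ are dense in $J_{k+1}$. The claim follows, and $\Gamma$ determines $\Gamma_4$.\\

\noindent\textbf{Step 3: the clock.} By (P3), the connected components of $\Gamma_4$ are the $N$ simple arcs $Z_4^i(J_4)$. Since almost every time is simple, the projection $Z_2^i([s,s'])$ of the subarc $Z_4^i([s,s'])$ has $\mu$-mass $(s'-s)/(NL)$. This determines the parametrization of each arc by $J_4$, up to reversal. For the true one, the first coordinate at time $t_0+t$ equals the second coordinate at time $t_0$. For the reversed one, these two numbers are $X_{T-3t}^i$ and $X_{T-t}^i$, which differ. So each $Z_4^i$ is determined, up to its label. Since $|J_4|=L-2t\ge t$, the intervals $J_4+lt$, $0\le l\le3$, cover $D$.\quad$\Box$

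\subsection{Proof of Corollary \ref{c_ratio}}\label{a_ratio}
Let $\omega,\omega'\in\mathcal G_N$ have the same nonzero estimator. There are a nonempty open set $U\subset\R$ and a positive function $\chi$ such that $\widehat s_{\mathbf h,t}(x,y)=\chi(x)\widehat s_{\mathbf h,t}'(x,y)$ on $U\times\R$. Put
\[
\nu_x(E):=\int K_{h_1}(\xi-x)\mathbf 1_E(\zeta)\mu(d\xi,d\zeta).
\]
Deconvolving in $y$ gives $\nu_x=\chi(x)\nu_x'$ for $x\in U$. So $\Gamma$ and $\Gamma'$ have the same largest ordinate $y_*$. By (P1), it is attained at a single point $(\xi_*,y_*)$ of $\Gamma$, and at a single point $(\xi_*',y_*)$ of $\Gamma'$. For $x,x_1\in U$,
\[
\frac{\nu_x([y_*-\eta,y_*])}{\nu_{x_1}([y_*-\eta,y_*])}
\xrightarrow[\eta\to0]{}\frac{K_{h_1}(\xi_*-x)}{K_{h_1}(\xi_*-x_1)},
\]
and similarly for $\omega'$. Hence $\chi(x)$ is proportional to $K_{h_1}(\xi_*-x)/K_{h_1}(\xi_*'-x)$, that is, to $\exp(ax/h_1^2)$ with $a:=\xi_*-\xi_*'$. It follows that
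\[
\chi(x)K_{h_1}(\xi-x)=g(\xi)K_{h_1}(\xi+a-x),
\]
where $g$ is positive, and constant if $a=0$. So, on $U\times\R$, $\widehat s_{\mathbf h,t}$ is the Gaussian smoothing of the translate by $(a,0)$ of $g(\xi)\mu'(d\xi,d\zeta)$. By analyticity this holds on $\R^2$, and this translate equals $\mu$. In particular, $\Gamma=\Gamma'+(a,0)$.

Let $y\ne\widetilde y$ be the values of two local maxima of $X'^1$ in $(t_0+t,T)$. Each of them is the ordinate of a top peak and the abscissa of a right peak of $\Gamma'$. By Step 2 above, $y$, $\widetilde y$, $y+a$ and $\widetilde y+a$ are therefore values of local maxima of $\omega$. If $a\ne0$, the relation $(y+a)-y-(\widetilde y+a)+\widetilde y=0$ contradicts (P1). Thus $a=0$ and $\mu=\mu'$, and Theorem \ref{t_exact} applies.\quad$\Box$

\subsection{Proof of Theorem \ref{t_converse}}
Call two samples \emph{$\varepsilon$-twins} if, for each $i$, there is a bijection $\vartheta_i$ of $J_2$ which preserves Lebesgue measure and satisfies $|Z_2'^i-Z_2^i\circ\vartheta_i|\le\varepsilon$. Then $d_H(\Gamma,\Gamma')\le\varepsilon$, and $\mu^i$ is within Prokhorov distance $\varepsilon$ of $\mu'^i$. The next lemma, proved in Section \ref{a_rev}, is a quantitative form of the loop reversal idea of Pemantle et al. (2001).

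\begin{lemma}\label{l_rev}
Assume that $L<4t$. Put $\Lambda:=1$ if $L<3t$, and $\Lambda:=\log(1/\varepsilon)$ otherwise. Let $A$ be a Borel set in which any two $\varepsilon$-twins satisfy $\Delta\le\delta$. For $k\ge1$, $\varepsilon\le1/3$ and $\varepsilon^2\le r\le c/\Lambda$,
\[
\W(A)\le2^{-k}+C\big(\delta/\sqrt r+\sqrt{r\Lambda}\big),
\]
where $c$ and $C$ may depend on $k$ and $N$.
\end{lemma}

If the probability in Theorem \ref{t_converse} is positive, then $\Psi$ succeeds on a compact set $A$ with $\W(A)>0$. Fix $\delta>0$. For small $\varepsilon$, any two $\varepsilon$-twins in $A$ satisfy $\Delta\le\delta$. Otherwise, compactness would give two samples of $A$ with the same measures $\mu^1,\dots,\mu^N$ and with $\Delta\ge\delta$, and $\Psi$ could not succeed on both. Lemma \ref{l_rev} with $r=\delta$ gives $\W(A)\le2^{-k}+C\sqrt\delta$. Letting $\delta\to0$ and then $k\to\infty$ yields a contradiction.\quad$\Box$

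\subsubsection{Proof of Lemma \ref{l_rev}}\label{a_rev}
Let $d:=\lfloor L/t\rfloor+1\le4$ and $I:=(T-(d-1)t,t_0+t)$. This interval is nonempty, and for $s\in I$,
\begin{equation}\label{e_orbit}
(s+t\mathbb Z)\cap D=\{s,s+t,\dots,s+(d-1)t\}.
\end{equation}
Under $\W$, $Z_d^1$ has the increments of a $d$-dimensional Brownian motion on $I$. Fix disjoint subintervals $I_1,\dots,I_k$ of $I$. For $u<v$ in $I$, let $E_{u,v}:=\{|Z_d^1(v)-Z_d^1(u)|\le\varepsilon\}$.\\

\noindent\textbf{Step 1: fixed loops.} Fix $u_j<v_j$ in each $I_j$, and let $E:=\bigcap_jE_{u_j,v_j}$. On each interval $[u_j,v_j]+lt$, $0\le l<d$, write $X^1$ as its chord plus a bridge. Let $\mathcal R_j$ reverse time in these $d$ bridges and change nothing else. The $\mathcal R_j$ are commuting involutions which preserve $\W$ and $E$.

Let $\vartheta$ be the reflection of each interval $[u_j,v_j]+lt$, extended by the identity. By (\ref{e_orbit}), $\vartheta$ preserves $J_2$, and $\vartheta(s+t)=\vartheta(s)+t$ on $J_2$. On $E$, the path $\mathcal R_jX^1$ is within $\varepsilon$ of $X^1\circ\vartheta$. Distinct $\mathcal R_j$ act on disjoint intervals, so any two samples of the same orbit in $E$ are $\varepsilon$-twins.

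Let $E'$ be the event that, for some $j$, the bridge on $[u_j,v_j]$ is uniformly within $N\delta$ of its reversal. This event is invariant and independent of $E$. If all $v_j-u_j\ge r$, comparing the values at one quarter and three quarters of the interval gives $\W(E')\le C\delta/\sqrt r$. Now, if two samples differ only in their first path and satisfy $\Delta\le\delta$, then their first paths are within $N\delta$, as one sees by following the cycle of the permutation through $1$. So, for $\omega\in E\setminus E'$, at most one of the $2^k$ images of $\omega$ is in $A$. Therefore
\begin{equation}\label{e_fixed}
\W(A\cap E)/\W(E)\le2^{-k}+C\delta/\sqrt r.
\end{equation}

\noindent\textbf{Step 2: averaging.} In each $I_j$, take at least $c/r$ disjoint blocks of length $3r$. Pick a block uniformly, then $u_j$ uniformly in its first third and $v_j$ uniformly in its last third. Let $G_j$ be the average of $\mathbf 1_{E_{u_j,v_j}}/\W(E_{u_j,v_j})$ over this choice. The $G_j$ are independent with mean $1$.

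Events from different blocks are independent. For two pairs $(u,v)$ and $(u',v')$ of one block, put $w:=|u-u'|+|v-v'|$. The two intervals overlap on a length at least $r$. So the covariance matrix of the two scalar increments has determinant at least $rw$, and the variance of one given the other is at least $w/3$. Since $\W(E_{u,v})\ge c(\varepsilon^2/r)^{d/2}$,
\[
\frac{\W(E_{u,v}\cap E_{u',v'})}{\W(E_{u,v})\W(E_{u',v'})}\le C\Big(\frac r{w\vee\varepsilon^2}\Big)^{d/2}.
\]
Consequently,
\[
{\rm var}(G_j)\le Cr\int_0^{2r}\Big(\frac r{w\vee\varepsilon^2}\Big)^{d/2}\frac{w\,dw}{r^2}\le Cr\Lambda,
\]
and $G:=G_1\cdots G_k$ has mean $1$ and variance at most $Cr\Lambda$. Averaging (\ref{e_fixed}) gives $\int_AGd\W\le2^{-k}+C\delta/\sqrt r$. Finally, $\W(A)\le\int_AGd\W+{\rm var}(G)^{1/2}$.\quad$\Box$

\subsection{Proof of Proposition \ref{p_peaks}}
We need a moment bound, proved in Section \ref{a_mom}.

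\begin{lemma}\label{l_mom}
For $z\in\R^2$, $\eta\le1/2$ and $k\ge1$,
\[
\E\Big[\Big(\int_{t_0}^{T+1}\mathbf 1_{(X_s^1,X_{s+t}^1)\in B(z,\eta)}ds\Big)^k\Big]\le k!\,(C\eta^2)^k\log(1/\eta)^{k-1}.
\]
\end{lemma}

Put $n:=\log(1/\tau)$, $M:=t/\tau$, $s_k:=t_0+k\tau$ and $\rho:=\tau^\gamma$. The exponent $\gamma\ge3$ is chosen in Steps 2 and 3, and the constants there do not depend on it. Let $\mathcal S$ be the $\sigma$-algebra generated by the grid values $X_{s_k}^i$. Under $\W$, the path $X^i$ on $[s_k,s_{k+1}]$ is its chord plus $\sqrt\tau\beta_{i,k}((\cdot-s_k)/\tau)$. The $\beta_{i,k}$ are independent standard bridges, independent of $\mathcal S$.

A \emph{cell} is a pair $e=(i,k)$ with $s_k\in J_2$. Its \emph{curve} is $s\mapsto(X_s^i,X_{s+t}^i)$ on $[s_k,s_{k+1}]$. This curve starts at a point $z_e$ and uses the two bridges $\beta_{i,k}$ and $\beta_{i,k+M}$. The curves of the cells cover $\Gamma$. Let $O_e(B)$ be the time spent in $B$ by the curve of $e$, and let $O:=\sum_eO_e$. Two cells are \emph{neighbors} if their starting points are within $2n\sqrt\tau$.

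Step 1 selects good values of the grid. Steps 2 and 3 show that one cell then produces a pair of peaks with probability at least $c\tau^{1/4}$. Step 4 finds almost $\tau^{-1/2}$ independent attempts in each interval.\\

\noindent\textbf{Step 1: three likely events.} Let $\Omega_1$ be the event that each path oscillates by at most $n\sqrt\tau$ on each grid interval, and that
\[
O(B(z,6\sqrt\tau))\le C_1n^2\tau\quad\text{for all }z\in\R^2.
\]
By Gaussian tails and Lemma \ref{l_lamperti}.(2), applied to one path at a time, the oscillation bound and the bound $\max_i\|X^i\|_\infty\le n-1$ hold with probability at least $1-C\tau$. By Lemma \ref{l_mom}, the time $\Theta$ spent by one curve in $B(z,7\sqrt\tau)$ satisfies $\E(e^{\Theta/(Cn\tau)})\le1+1/n$. Since $N\le n^2$,
\[
\PP\big(O(B(z,7\sqrt\tau))>C_1n^2\tau\big)\le e^{n-C_1n/C}\le\tau^3
\]
for $C_1$ large. A union bound over a $\sqrt\tau$-net of $[-n,n]^2$ gives $\PP(\Omega_1^c)\le C\tau$.

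Let $\Omega_2\in\mathcal S$ be the event that all grid increments are at most $n\sqrt\tau$ in absolute value, that each cell has at most $n^5$ neighbors (itself included), and that
\begin{equation}\label{e_mean}
\E_\W\big(O(B(z_e,6\sqrt\tau))\mid\mathcal S\big)\le C_2n^2\tau\quad\text{for every cell }e.
\end{equation}
The first two conditions hold on $\Omega_1$. Indeed, each neighbor of $e$ spends time $\tau$ in $B(z_e,3n\sqrt\tau)$, which is covered by $n^2$ balls of radius $6\sqrt\tau$. Suppose that (\ref{e_mean}) fails, and consider the first cell for which it does. Split all cells $(i,k)$ according to the parity of $\lfloor k/M\rfloor$. Under $\W(\cdot\mid\mathcal S)$, the occupation times within each class are independent with values in $[0,\tau]$. The sum over one class has mean larger than $C_2n^2\tau/2$. If $C_2\ge4C_1$, this sum is at most half its mean on $\Omega_1$. Chernoff's bound gives $\W(\Omega_1\setminus\Omega_2)\le e^{-C_2n^2/16}$. By Lemma \ref{l_lamperti}.(2), for $C_2$ large,
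\[
\PP(\Omega_1\setminus\Omega_2)\le C^{n^2}e^{-qC_2n^2/16}\le\tau.
\]

A cell $(i,k)$ with $[s_k,s_{k+1}]\subset J_3$ is \emph{regular} if the three values $X_{s_k+lt}^i$, $l=0,1,2$, are pairwise more than $2n\sqrt\tau$ apart, and if $|X_{s_{k+1}+lt}^i-X_{s_k+lt}^i|\le\sqrt\tau$ for $l=0,1,2$. A \emph{run} consists of $\nu:=\lfloor\tau^{-1/2}/2\rfloor$ consecutive cells of one path whose time intervals lie in $J_3$. Let $\Omega_3\in\mathcal S$ be the event that each run contains at least $\nu/10$ regular cells.

Under $\W$, the conditions on increments hold independently along a run, each with probability larger than $0.3$. So at least $\nu/4$ of them hold, outside an event of probability $e^{-c\nu}$. Along the run, each of the three differences of values has independent Gaussian increments of variance $2\tau$. Suppose that one of them is within $2n\sqrt\tau$ of zero at $\nu/20$ indices or more. Then, for fixed $j$, there are at least $c_j\nu^j$ increasing $j$-tuples of indices along which its successive values differ by at most $4n\sqrt\tau$. The expected number of such tuples is at most $\nu(Cn\sqrt\nu)^{j-1}$. So this event has probability at most $C_j(n/\sqrt\nu)^{j-1}$. We have $1/4-3/20=1/10$. Taking $j$ large, Lemma \ref{l_lamperti}.(2) for one path and a union bound give $\PP(\Omega_3^c)\le C\tau$.\\

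From now on, we fix grid values in $\Omega_2\cap\Omega_3$, and we write $\PP_*$ and $\E_*$ for the conditional law under $\W$ and its expectation.\\

\noindent\textbf{Step 2: hitting probabilities.} For $|z-z_e|\le3n\sqrt\tau$, let $\pi_e(z)$ be the $\PP_*$-probability that the curve of $e$ meets $B(z,\rho)$. We claim that
\begin{equation}\label{e_hit}
\pi_e(z)\le\frac C{\gamma n\rho^2}\E_*\big(O_e(B(z,2\rho))\big).
\end{equation}
Suppose that the curve first meets $B(z,\rho)$ at a point $y$, during the first half of its time interval. Afterwards, it is a bridge of duration at least $\tau/2$ towards a point within $5n\sqrt\tau$ of $y$. After a further time $u\in[\rho^2,\rho]$, its mean has moved by at most $10nu/\sqrt\tau\le\sqrt u$, and its coordinates have variance in $[u/2,u]$. So it lies in $B(y,\rho)$ with probability at least $c\rho^2/u$. Integrating in $u$, the expected time spent in $B(z,2\rho)$ is at least $c\gamma n\rho^2$. The second half is treated by time reversal, and (\ref{e_hit}) follows.

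Assume moreover that $z$ is at distance at least $\tau^2$ from both ends of the curve. At time distance $u\le\tau/2$ from an end, the density of the curve is at most $C/u$. If $u\le\tau^4$, it is at most $C\tau^{-4}$ on $B(z,2\rho)$, because this ball is at distance at least $\tau^2/2$ from the mean. Hence $\E_*(O_e(B(z,2\rho)))\le Cn\rho^2$ and, for $\gamma$ large,
\begin{equation}\label{e_small}
\pi_e(z)\le C/\gamma\le1/16.
\end{equation}

\noindent\textbf{Step 3: one attempt.} Let $e_0=(i,k)$ be regular, and let $e_1:=(i,k+M)$. Let $s$ maximize $X_{s+t}^i$ over $[s_k,s_{k+1}]$, and put $\zeta_l:=Z_2^i(s+lt)$ for $l=0,1$. Thus $\zeta_0$ is the highest point of the curve of $e_0$, and $\zeta_1$ is the rightmost point of the curve of $e_1$. They depend only on the three bridges $\beta_{i,k}$, $\beta_{i,k+M}$ and $\beta_{i,k+2M}$.

Let $\mathcal N_l$ be the set of neighbors of $e_l$ other than $e_l$. The only cells using one of the three bridges are the $(i,k+jM)$ with $-1\le j\le2$. By regularity, none of them belongs to $\mathcal N_0\cup\mathcal N_1$.

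Let $E$ be the event that the three bridges are bounded by $4$, and that $\beta_{i,k+M}(1/2)$ exceeds by more than $1$ all values of $\beta_{i,k+M}$ outside $[1/3,2/3]$. Its probability is an absolute constant $a_0>0$. On $E$, we have $|\zeta_l-z_{e_l}|\le5\sqrt\tau$, and $s$ lies in the middle third of $[s_k,s_{k+1}]$. Moreover, the measure $\PP_*(E,\ \zeta_l\in\cdot)$ has a density bounded by $C/\tau$. To see this, recall that the maximum of a unit bridge from $0$ to $x$ has density $2(2y-x)e^{-2y(y-x)}$ on $y>x\vee0$, which is uniformly bounded for $|x|\le1$. Given the middle bridge, with $s$ in the middle third, the other coordinate of $\zeta_l$ is Gaussian with variance at least $2\tau/9$.

Put $H:=\sum_{l=0,1}\sum_{e\in\mathcal N_l}\pi_e(\zeta_l)$ on $E$. By (\ref{e_hit}), Fubini's theorem and (\ref{e_mean}),
\[
\E_*(H\mathbf 1_E)\le\frac C{\gamma n\tau}\sum_{l=0,1}\E_*\big(O(B(z_{e_l},6\sqrt\tau))\big)\le\frac{Cn}\gamma.
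\]
The probability that $E$ holds and some $\zeta_l$ is within $\tau^2$ of an end of a curve is at most $CN\tau^2$. So, with probability at least $a_0/2$, the event $E$ holds, $H\le Cn/\gamma$, and all terms of $H$ satisfy (\ref{e_small}).

Fix such values of the three bridges. For $e\in\mathcal N_0\cup\mathcal N_1$, let $A_e$ be the event that the curve of $e$ meets $B(\zeta_l,\rho)$ for some $l$ with $e\in\mathcal N_l$. Its probability $a_e$ is at most $1/8$. It is independent of the family of all other such events, except for at most two. The Lov\'asz local lemma (Alon and Spencer (2016), Lemma 5.1.1) states that, if $x_e\in[0,1)$ and $a_e\le x_e\prod_{e'}(1-x_{e'})$, with $e'$ running over these exceptions, then no $A_e$ occurs with probability at least $\prod_e(1-x_e)$. The choice $x_e=2a_e$ is admissible, and $\prod_e(1-2a_e)\ge e^{-4H}$.

Let $\Sigma_{e_0}$ be the event that $E$ holds and no $A_e$ occurs. Fixing $\gamma$ large enough, we obtain
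\[
\PP_*(\Sigma_{e_0})\ge\frac{a_0}2e^{-4Cn/\gamma}\ge\frac{a_0}2\tau^{1/4}.
\]
On $\Omega_1\cap E$, a cell which is not a neighbor of $e_l$ cannot meet $B(\zeta_l,\rho)$. So, on $\Omega_1\cap\Sigma_{e_0}$, only the curve of $e_l$ meets this ball. Then $\zeta_0$ is a top $\rho$-peak and $\zeta_1$ is a right $\rho$-peak.\\

\noindent\textbf{Step 4: independent attempts.} Each event $\Sigma_e$ depends on at most $4n^5$ bridges, and each bridge enters at most $4n^5$ of these events. So each run contains at least $\nu/(160n^{10})$ regular cells whose events $\Sigma_e$ depend on disjoint sets of bridges. They all fail with $\PP_*$-probability at most $\exp(-c\tau^{-1/4}n^{-10})$. There are at most $CN/\tau$ runs. Hence, for small $\tau$,
\[
\W\big(\Omega_2\cap\Omega_3\cap\{\text{in some run, no $\Sigma_e$ occurs}\}\big)\le\exp(-\tau^{-1/5}).
\]
Under $\PP$, this event has probability at most $C^{n^2}\exp(-q\tau^{-1/5})\le\tau$. Every interval of length $\sqrt\tau$ in $J_3$ contains a run of each path, and Step 1 completes the proof.\quad$\Box$

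\subsubsection{Proof of Lemma \ref{l_mom}}\label{a_mom}
By Minkowski's inequality, it suffices to integrate over an interval of length at most $t/2$. For $u_1<\dots<u_k$ in this interval, $u_1\ge t_0$ and $u_1+t\ge u_k+t/2$. Apply the Markov property and Lemma \ref{l_lamperti}.(1) at the ordered times $u_1,\dots,u_k,u_1+t,\dots,u_k+t$. The probability that all $k$ pairs lie in $B(z,\eta)$ is at most
\[
C\eta^2\prod_{j=1}^{k-1}\Big(1\wedge\frac{C\eta^2}{u_{j+1}-u_j}\Big).
\]
Each factor of the product has integral at most $C\eta^2\log(1/\eta)$.\quad$\Box$

\subsection{Proofs of Theorems \ref{t_regimes} and \ref{t_capacity}}
For the positive statements, let $d\in\{4,5\}$ and $L\ge(d-1)t$. The next two lemmas, proved in Sections \ref{a_lift} and \ref{a_clock}, are stable forms of Steps 2 and 3 of Section \ref{a_exact}.

\begin{lemma}\label{l_lift}
There exists $c_1>0$ such that, for small $\varepsilon$ and $N\le c_1\log(1/\varepsilon)^2$, there is a set $\mathcal A$ with $\PP(\mathbf X\notin\mathcal A)\le\varepsilon^{c_1}$ on which
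\[
d_H(\Gamma,\Gamma')\le\varepsilon\quad\Longrightarrow\quad d_H(\Gamma_d,\Gamma_d')\le\varepsilon^{c_1}.
\]
\end{lemma}

\begin{lemma}\label{l_clock}
For small $r$, $0<\eta\le r^4$ and every $N$, there is a set $\mathcal B$ with
\[
\PP(\mathbf X\notin\mathcal B)\le CN^2\big(r^{1/4}+\kappa_d(3\eta)/r\big)^q
\]
on which $d_H(\Gamma_d,\Gamma_d')\le\eta$ implies $\Delta(\omega,\omega')\le C\sqrt r\log(1/r)^3$.
\end{lemma}

\noindent\textbf{The positive statements.} Take $\eta:=\varepsilon^{c_1}$ and consider $\mathcal A\cap\mathcal B$. If $L\ge4t$, choose $d=5$ and $r=\eta^{1/4}$. Both the error and the failure probability are then at most a positive power of $\varepsilon$. This proves Theorem \ref{t_capacity}.(1), and hence Theorem \ref{t_regimes}.(3). If $L\ge3t$ and $\theta<1/2$, choose $d=4$ and $r=\log(1/\varepsilon)^{-\theta'}$ with $2\theta<\theta'<1$. Then $\kappa_4(3\eta)/r\to0$, which proves the first case of Theorem \ref{t_regimes}.(2).\\

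\noindent\textbf{The negative statements of Theorem \ref{t_regimes}.} Every $(\varepsilon,\delta)$-readable set $A$ satisfies the assumption of Lemma \ref{l_rev}, and $\PP(\mathbf X\in A)\le C^N\W(A)^q$. If $L<3t$, take $r=\delta$. We may assume that $\varepsilon^2\le r$, since $R_N$ is nonincreasing in $\varepsilon$. If $3t\le L<4t$ and $\delta=\log(1/\varepsilon)^{-\theta}$ with $\theta>1/2$, take $r=\log(1/\varepsilon)^{-\theta-1/2}$. In both cases $\delta/\sqrt r+\sqrt{r\Lambda}\to0$, and $k$ is arbitrary.\\

\noindent\textbf{Proof of Theorem \ref{t_capacity}.(2).} Let $z\in[-1,1]^2$. By Lemmas \ref{l_lamperti}.(1) and \ref{l_mom}, the time spent by $Z_2^1$ in $B(z,\varepsilon/2)$ has mean at least $c\varepsilon^2$ and second moment at most $C\varepsilon^4\log(1/\varepsilon)$. So it is positive with probability at least $c/\log(1/\varepsilon)$. Let $E$ be the event that each point of $[-1,1]^2$ is within $\varepsilon$ of a curve $Z_2^j$ with $j>N/2$. A union bound over an $(\varepsilon/2)$-net gives, for $\overline{\mathfrak c}$ large,
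\[
\PP(E^c)\le C\varepsilon^{-2}e^{-cN/\log(1/\varepsilon)}\le\varepsilon.
\]
A path stays in $[-1,1]$ with positive probability. So, outside an event of probability at most $\varepsilon$, some path $X^i$ with $i\le N/2$ does so.

Let $A$ be $(\varepsilon,\delta)$-readable. Fix $i\le N/2$ and all paths but the $i$-th, in such a way that $E$ holds. Any two choices of $X^i$ with values in $[-1,1]$ give plots within Hausdorff distance $\varepsilon$. If both samples are in $A$, the second choice is within $\delta$ of one of the $N$ paths of the first sample. So the choices leading to $A$ are covered by $N$ uniform balls of radius $\delta$. Each ball has probability at most $Ce^{-c/\delta^2}$, by Lemma \ref{l_lamperti}.(1) and the Markov property at times spaced by a large multiple of $\delta^2$. Summing over $i$ gives $\PP(\mathbf X\in A)\le2\varepsilon+CN^2e^{-c/\delta^2}$.\quad$\Box$

\subsubsection{Proof of Lemma \ref{l_lift}}\label{a_lift}
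Let $\tau$ and $\gamma$ be as in Proposition \ref{p_peaks}, and put $\rho:=\tau^\gamma$ and $w:=\rho^4$. Cut $D$ into closed \emph{pieces} with lengths in $[w/2,w]$, so that $J_2$ and $J_2+t$ are unions of pieces. Let $\mathcal A(\tau)$ be the set of samples such that:
\begin{itemize}
\item[(A1)] $|X_u^i-X_v^i|\le|u-v|^{1/3}$ whenever $|u-v|\le\sqrt\tau$.
\item[(A2)] The maximum of $X^i$ on a piece and that of $X^j$ on a piece differ by more than $2w^3$, unless $i=j$ and the pieces meet.
\item[(A3)] The conclusion of Proposition \ref{p_peaks} holds.
\end{itemize}
Property (A1) holds if the $2/5$-H\"older constants are at most $\tau^{-1/30}$, and these have moments of all orders. Under $\W$, each difference in (A2) has a density bounded by $Cw^{-1/2}$, because it contains an independent increment over a time at least $w/2$. So, for two paths, (A2) fails with $\W$-probability at most $Cw^{-2}w^3w^{-1/2}=C\sqrt w$. By Lemma \ref{l_lamperti}.(2) and Proposition \ref{p_peaks}, $\PP(\mathbf X\notin\mathcal A(\tau))\le\tau^c$ for small $\tau$ and $N\le\log(1/\tau)^2$.

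We claim that, for $\omega,\omega'\in\mathcal A(\tau)$ and $2\le k<d$,
\begin{equation}\label{e_lift}
d_H(\Gamma,\Gamma')\vee d_H(\Gamma_k,\Gamma_k')\le w^3
\quad\Longrightarrow\quad d_H(\Gamma_{k+1},\Gamma_{k+1}')\le2\tau^{1/6}.
\end{equation}
Let $s\in J_{k+1}$ be a time given by (A3) for the path $i$ of $\omega$. Choose $j,j'$ and $u,v\in J_k$ with
\[
|Z_k'^j(u)-Z_k^i(s)|\le w^3\quad\text{and}\quad|Z_k'^{j'}(v)-Z_k^i(s+t)|\le w^3.
\]
Let $I\subset J_2+t$ be a piece containing $u+t$. Each point of $Z_2'^j(I-t)$ is within $w^3$ of a point of $\Gamma$. By (A1), the latter is within $w^{1/3}+2w^3<\rho$ of the top $\rho$-peak $Z_2^i(s)$. So $X'^j\le X_{s+t}^i+w^3$ on $I$, and the maximum of $X'^j$ on $I$ is within $w^3$ of $X_{s+t}^i$. Using the right peak $Z_2^i(s+t)$, the same holds for the maximum of $X'^{j'}$ on a piece of $J_2$ containing $v$. By (A2) for $\omega'$, we get $j=j'$ and $|u+t-v|\le2w$.

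The point $u_*$ of $J_{k+1}$ closest to $u$ then satisfies $|u_*-u|\le2w$ and $|u_*+t-v|\le4w$. Hence
\[
|Z_{k+1}'^j(u_*)-Z_{k+1}^i(s)|\le w^3+(4w)^{1/3}\le\tau^{1/6}.
\]
By (A1) and (A3), every point of $\Gamma_{k+1}$ is within $\tau^{1/6}$ of such a point $Z_{k+1}^i(s)$. Exchanging $\omega$ and $\omega'$ proves (\ref{e_lift}).

Finally, put $\varepsilon_2:=\varepsilon$. For $2\le k<d$, let $\tau_k$ be the smallest number of the form $t/M$ with $\tau_k^{12\gamma}\ge\varepsilon_k$, and let $\varepsilon_{k+1}:=2\tau_k^{1/6}\ge\varepsilon_k$. All these numbers are comparable to fixed positive powers of $\varepsilon$. By (\ref{e_lift}), the set $\mathcal A:=\bigcap_k\mathcal A(\tau_k)$ has the required properties for $c_1$ small.\quad$\Box$

\subsubsection{Proof of Lemma \ref{l_clock}}\label{a_clock}
A picture carries no mass, so we measure time by the volume of the Wiener sausage. Let $V(u)$ be the volume of the Euclidean $1$-neighborhood of a Brownian path in $\R^d$, $d\ge4$, run for time $u$. As $u\to\infty$, $\E(V(u))=v_du+O(\log u)$ with $v_d>0$ (Spitzer (1964), Getoor (1965)), and ${\rm var}(V(u))=O(u)$ (Le Gall (1988)). For an interval $I$, let $V_a^i(I)$ be the volume of the Euclidean $a$-neighborhood of $Z_d^i(I)$, divided by $v_da^{d-2}$. If $|I|\le t$, then $Z_d^i$ has Brownian increments on $I$ under $\W$. So, by scaling,
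\begin{equation}\label{e_sausage}
\E_\W\big[(V_a^i(I)-|I|)^2\big]\le Ca^2\quad\text{for }a\le1.
\end{equation}
Put $\lambda:=\log(1/r)$, and let $\mathcal B$ be the set of samples such that, for all $i$:
\begin{itemize}
\item[(B1)] $S_d(3\eta,r)$ holds.
\item[(B2)] On each interval of length $u\ge r$ in $D$, the oscillation of $X^i$ lies between $\sqrt u/\lambda$ and $\lambda\sqrt u$.
\item[(B3)] $|V_a^i(I)-|I||\le r$ for $a\in\{r^3,r^3+3\eta\}$ and all $I\subset J_d$ with $|I|\le t/2$.
\item[(B4)] $|X_{t_0}^i-X_{t_0+2t}^i|>r^{1/4}$.
\end{itemize}
Consider one Brownian path. It suffices to check (B2), with $\lambda$ divided by a constant, on $C/r$ dyadic intervals. Each of them fails with probability at most $Ce^{-c\lambda^2}$. By monotonicity, it suffices to check (B3), with $r/2$ in place of $r$, on the $Cr^{-2}$ intervals of length at most $t$ with ends in a grid of mesh $r/4$. By (\ref{e_sausage}), each of them fails with probability at most $Cr^4$. Property (B4) fails with probability at most $Cr^{1/4}$. Lemmas \ref{l_sep} and \ref{l_lamperti}.(2), applied to each pair of paths, give the bound on $\PP(\mathbf X\notin\mathcal B)$.

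Now let $\omega,\omega'\in\mathcal B$ satisfy $d_H(\Gamma_d,\Gamma_d')\le\eta$, and write $J_d=[t_0,t_1]$.\\

\noindent\textbf{Step 1: matching the arcs.} For each $(i,s)$, choose $(j,\varphi_i(s))$ such that $|Z_d'^j(\varphi_i(s))-Z_d^i(s)|\le\eta$. If $|Z_d^i(s)-Z_d^i(\widetilde s)|\le\eta$, then (B1) for $\omega'$ shows that $s$ and $\widetilde s$ receive the same $j$, and that $|\varphi_i(s)-\varphi_i(\widetilde s)|\le r$. By uniform continuity, $j=\pi(i)$ does not depend on $s$, and
\begin{equation}\label{e_ivp}
\text{each point between $\varphi_i(s)$ and $\varphi_i(\widetilde s)$ is within $r$ of $\varphi_i([s,\widetilde s])$.}
\end{equation}
Exchanging the samples gives $\pi'$ and maps $\psi_j$ with the same properties. By (B1) for $\omega$, $\pi'\circ\pi$ is the identity. Fix $i$, and write $Z:=Z_d^i$, $Z':=Z_d'^{\pi(i)}$, $\varphi:=\varphi_i$ and $\psi:=\psi_{\pi(i)}$. Again by (B1), $|\psi(\varphi(s))-s|\le r$.\\

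\noindent\textbf{Step 2: matching the durations.} Let $|v-\widetilde v|\le r$, and let $I$ be the interval between $\psi(v)$ and $\psi(\widetilde v)$. By (\ref{e_ivp}) for $\psi$ and the upper bound in (B2), $Z(I)$ has diameter at most $3\lambda\sqrt r+2\eta\le4\lambda\sqrt r$. By the lower bound in (B2),
\begin{equation}\label{e_jump}
|\psi(v)-\psi(\widetilde v)|\le r_1:=16\lambda^4r.
\end{equation}
Let $s\le\widetilde s\le s+t/4$ in $J_d$. Let $I'$ be the interval between $\varphi(s)$ and $\varphi(\widetilde s)$, and now put $I:=J_d\cap[s-2r_1,\widetilde s+2r_1]$. By (\ref{e_ivp}) and (\ref{e_jump}), $\psi(I')\subset I$. So $Z'(I')$ lies in the Euclidean $3\eta$-neighborhood of $Z(I)$. Apply (B3) to $\omega'$ with $a=r^3$, and to $\omega$ with $a=r^3+3\eta\le(1+3r)r^3$. This gives
\[
(|I'|\wedge(t/2))-r\le(1+3r)^{d-2}(|I|+r),
\]
and hence $|I'|\le\widetilde s-s+Cr_1$ for small $r$. By the triangle inequality, $|\varphi(s)-\varphi(\widetilde s)|\le|s-\widetilde s|+Cr_1$ on all of $J_d$. The same holds for $\psi$. Since $|\psi(\varphi(s))-s|\le r$, we conclude that
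\[
\big||\varphi(s)-\varphi(\widetilde s)|-|s-\widetilde s|\big|\le Cr_1\quad\text{for all }s,\widetilde s\in J_d.
\]

\noindent\textbf{Step 3: orientation.} The map $\varphi$ sends $J_d$ into itself. By Step 2, it is uniformly within $Cr_1$ of the identity or of $s\mapsto t_0+t_1-s$. In the second case, consider the first coordinate at $s=t_0$ and the second coordinate at $s=t_0+t$. By (B2), both $X_{t_0}^i$ and $X_{t_0+2t}^i$ would be within $C\lambda^3\sqrt r$ of $X_{t_1}'^{\pi(i)}$, which contradicts (B4). So the first case holds, and (B2) gives $|Z-Z'|\le C\lambda^3\sqrt r$ on $J_d$. Since $|J_d|\ge t$, the intervals $J_d+lt$, $0\le l<d$, cover $D$. Therefore $\Delta(\omega,\omega')\le C\lambda^3\sqrt r$.\quad$\Box$

\end{document}
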